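# Optimal Bregman divergence for $L_1$-penalized regression and classification

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Among Bregman divergences, the likelihood or quasilikelihood gives the most efficient unpenalized or oracle estimator. We ask whether it is also the best loss to combine with the $L_1$-penalty, and show that in general it is not, even when the model is correct and the estimator is consistent. For correlated Gaussian predictors we obtain the exact first-order model error under optimal tuning, allowing nonconvex losses, exponentially growing losses and nearly linear sparsity. The loss enters through two numbers only. The optimal divergences reweight the quasilikelihood by the positive part of a quadratic in the linear predictor. When the nonzero coefficients are of comparable size, the likelihood is asymptotically inadmissible. Its error can be reduced by a factor of up to three in linear and Poisson regression, and an explicit convex loss gains a factor of up to about four in logistic regression. With unbalanced classes, a convex loss can have excess misclassification risk of smaller order than that of the best-tuned logistic lasso.

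*Some key words*: Bartlett identity; Exponential loss; Inadmissibility; Lasso; Loss function; Quasilikelihood; Shrinkage bias.

## 1. INTRODUCTION

A regularized estimator is specified by a loss and a penalty. The two are usually chosen separately: the loss comes from the model for the response, and the penalty from beliefs about the coefficients. Zhang et al. (2010) gave support to this practice. For penalties with the oracle property and no asymptotic curvature, they showed that the best Bregman divergence satisfies a generalized Bartlett identity. It is therefore the quasilikelihood, as it is without a penalty (McCullagh, 1983).

Table 2 of that paper contains a pattern which this theory does not cover. The data follow a logistic model, so the deviance is the true negative loglikelihood. For the oracle estimator and the smoothly clipped absolute deviation penalty, the deviance has smaller relative model error than the exponential loss in all three dimensions reported. For the $L_1$-penalty of Tibshirani (1996), the order is reversed in all three. This raises the question of which Bregman divergence is best for the lasso.

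Most work on optimal losses in high dimensions takes the number $p$ of predictors proportional to the sample size $n$, with an estimation error that does not vanish. See Bean et al. (2013) for unpenalized regression and Taheri et al. (2020) for the ridge penalty. Salehi et al. (2019) and Celentano et al. (2023) give exact errors in that regime for regularized logistic regression and the correlated lasso. For consistent sparse estimation, the closest work is by Bellec & Kuchibhotla (2019). They expand convex penalized estimators to first order, for losses with bounded second derivative and tuning constants above a threshold, and deduce the exact risk of least squares with isotropic predictors. Bellec (2018) gives lower bounds for least squares at every tuning constant. To our knowledge, the loss has not been optimized in this regime.

We determine the error of the best stationary point over all tuning constants, for general covariance matrices and up to $n^{1-c}$ nonzero coefficients. Neither convexity nor a bounded second derivative is required. This is done in § 3. The formula is minimized over the loss in § 4, extended to classification in § 5, and evaluated at the design of Zhang et al. (2010) in § 6. Conditions and proofs are in the Appendix.

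## 2. THE $L_1$-PENALIZED BREGMAN DIVERGENCE ESTIMATOR

### 2·1. *Bregman divergence*

A concave function $q$ generates the divergence $Q(y,\mu)=-q(y)+q(\mu)+(y-\mu)q'(\mu)$. Let $G$ be an increasing inverse link, and put $q_j(y;\theta)=(\partial/\partial\theta)^jQ\{y,G(\theta)\}$. Then
$$q_1(y;\theta)=w(\theta)\{G(\theta)-y\},\qquad w=-q''(G)\,G'.$$
We call $q$ *regular* if $w$ is positive and twice continuously differentiable and, for some $C$,
$$|w(\theta)|+|w'(\theta)|+|w''(\theta)|\le Ce^{C|\theta|},\qquad q_2(y;\theta)\ge -C(1+|y|)^C$$
for all $\theta$ and all $y$ in the range of the response. Least squares and the Poisson deviance with log link are regular. So are the quadratic, deviance and exponential losses with logit link.

### 2·2. *The model and optimally tuned model error*

Let $(X_i,Y_i)$ $(i=1,\ldots,n)$ be independent copies of $(X,Y)$, where
$$X\sim N_p(0,\Sigma),\quad \theta=b_0+X^{\rm T}\beta_0,\quad E(Y\mid X)=G(\theta),\quad {\rm var}(Y\mid X)=V(\theta).$$
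The vector $\beta_0$ has support $S$ of size $s$ and sign vector $z$. Write $\|v\|_\Sigma^2=v^{\rm T}\Sigma v$. The quantities $p,s,\Sigma,\beta_0$ vary with $n$, while $b_0$ and $\gamma=\|\beta_0\|_\Sigma>0$ are fixed. The criterion is
$$\frac1n\sum_{i=1}^nQ\{Y_i,G(b+X_i^{\rm T}\beta)\}+\lambda\|\beta\|_1, \tag{1}$$
where the terms $q(Y_i)$ may be omitted. A stationary point $(\hat b,\hat\beta)$ is a solution of its Karush–Kuhn–Tucker conditions. If $q_2>0$, the stationary points are the global minimizers.

Performance is measured by a fixed regular divergence $Q_0$, with weight function $w_0$. For a new predictor $X$, the model error is
$${\rm ME}=E_X\,Q_0\{G(\theta),G(\hat b+X^{\rm T}\hat\beta)\}.$$
Let ${\rm ME}^*(q)$ be its infimum over all $\lambda>0$ and all stationary points of (1). No data-driven tuning rule can improve on ${\rm ME}^*(q)$.

### 2·3. *Two constants of a divergence*

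Define
$$k(\theta)=-q''\{G(\theta)\}V(\theta).$$
The generalized Bartlett identity says that $k$ is constant. We write $q_{\rm B}$ for the quasilikelihood, which has $k\equiv1$.

To tilt a law by a function is to multiply its density by that function and renormalize. Let $\nu$ and $\nu_0$ be the law of $\theta$ tilted by $\mathcal I=G'^2/V$ and by $w_0G'$, respectively. Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $\nu$ tilted by $k$. Set
$$A_k=\frac{E_\nu(k^2)}{\{E_\nu(k)\}^2},\qquad B_k=\frac{E_{\nu_0}\{(\theta-\mu_k)^2\}}{\sigma_k^4}. \tag{2}$$
A subscript 1 on these quantities refers to $k\equiv1$. The constant $A_k\ge1$ is the usual inflation of the sandwich variance in directions uncorrelated with $\theta$. The constant $B_k$ will measure the effect of shrinkage along $\beta_0$.

## 3. EXACT MODEL ERROR

Put $N(v)=z^{\rm T}v+\|v_{S^c}\|_1$ and $\mathcal U=\{u:u^{\rm T}\Sigma\beta_0=0\}$. For $\zeta\sim N(0,\Sigma)$ and $x>0$, define
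$$d(t)=\max_{u\in\mathcal U,\ \|u\|_\Sigma\le1}\{\zeta^{\rm T}u-tN(u)\},\qquad D(t)=E\{d(t)^2\},$$
$$\Phi_n(x)=\min_{t\ge0}\{D(t)+x\|\beta_0\|_1^2t^2\}. \tag{3}$$
None of these involves the loss or the link. Apart from the restriction to $\mathcal U$, the function $D$ is the squared Gaussian distance to a scaled subdifferential used by Oymak et al. (2013) and Amelunxen et al. (2014).

**THEOREM 1** (Exact model error). *Assume Condition* A *in the Appendix and let $q$ be regular. Then $\Phi_n(B_k)\asymp s\log p$ and*
$${\rm ME}^*(q)=\frac{E(w_0G')}{2nE(\mathcal I)}\,A_k\,\Phi_n(B_k)\,\{1+o_P(1)\}.$$
*The right-hand side is attained by a local minimizer of* (1) *for a deterministic sequence $\lambda_n$.*

Consequently ${\rm ME}^*(q)/{\rm ME}^*(q_{\rm B})={\rm RE}_n(k)+o_P(1)$, where the relative error is
$${\rm RE}_n(k)=A_k\Phi_n(B_k)/\Phi_n(B_1).$$

**PROPOSITION 1** (Closed form). *Assume Condition* A *with $\Sigma=(1-\rho){\rm I}_p+\rho1_p1_p^{\rm T}$ for a fixed $\rho\in[0,1)$. Suppose that $\rho=0$ or $1_p^{\rm T}z=0$. Then, for every $x>0$,*
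$$\Phi_n(x)\sim2(1-\rho)\log(p/s)\,\|\beta_0\|_1^2(\kappa_n+x),\qquad \kappa_n=\frac{s}{(1-\rho)\|\beta_0\|_1^2}-\frac1{\gamma^2}\ge0 .$$

In these designs ${\rm RE}_n(k)\sim A_k(\kappa_n+B_k)/(\kappa_n+B_1)$, and $\kappa_n=0$ when the nonzero coefficients have equal magnitude.

## 4. OPTIMAL CHOICE OF BREGMAN DIVERGENCE

### 4·1. *Inadmissibility of the quasilikelihood*

The Bartlett identity minimizes $A_k$ but not $B_k$. A small departure from it raises $A_k$ to second order and can lower $B_k$ to first order. Theorem 2 identifies when this matters.

**THEOREM 2** (Inadmissibility). *Assume Condition* A.

(i) *If $\|\beta_0\|_1^2/s\to0$, then ${\rm RE}_n(k)\to A_k\ge1$ for every regular $q$.*

(ii) *Fix $c_*>0$, a compact set $\Theta\subset\mathbb R\times(0,\infty)$ and the constants in Condition* A. *There are a single regular $q$ and a $\delta>0$ such that*
$$\limsup_{n\to\infty}{\rm RE}_n(k)\le1-\delta$$
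*for every sequence $(\Sigma,\beta_0)$ with $(b_0,\gamma)\in\Theta$ and $\|\beta_0\|_1^2\ge c_*s$. If $Y$ is binary and $q_{\rm B}$ has $q_2>0$, then $q$ can be chosen with $q_2>0$.*

The condition $\|\beta_0\|_1^2\ge c_*s$ holds, for example, if the nonzero coefficients are of comparable size and the eigenvalues of $\Sigma_{SS}$ are bounded. On such a class the logistic lasso is dominated by another convex program with the same penalty. This remains true when $Q_0$ is the deviance itself.

### 4·2. *The optimal divergences*

Definition (2) extends to $\mathcal N=\{k\in L^2(\nu):k\ge0,\ E_\nu(k)=1\}$.

**THEOREM 3** (Optimal divergences). *Assume Condition* A.

(i) *For $0<x\le B_1$, a unique $k_x\in\mathcal N$ minimizes $A_k$ subject to $B_k\le x$. If $x<B_1$, then*
$$k_x(\theta)=(c_0+c_1\theta+c_2\theta^2)_+,\qquad c_2>0 .$$
*For every $n$, $\Sigma$ and $\beta_0$,*
$$\inf_{q\ {\rm regular}}A_k\Phi_n(B_k)=\inf_{0<x\le B_1}A_{k_x}\Phi_n(x).$$

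(ii) *Suppose that $\nu$ and $\nu_0$ have the same mean, as they do when $Q_0$ is generated by $q_{\rm B}$. Then*
$${\rm RE}_n(k)\ge \sigma_1^4/E_\nu\{(\theta-\mu_1)^4\},$$
*the reciprocal of the kurtosis of $\nu$. If $\nu$ is symmetric and $\kappa_n\to0$ in Proposition* 1, *the bound is attained asymptotically by $k\propto(\theta-\mu_1)^2$.*

Thus one family of divergences, which depends on the parameters only through $(b_0,\gamma)$, serves all covariance matrices and coefficient patterns. Its members are limits of regular divergences.

In the homoscedastic linear model and the Poisson loglinear model, $\nu$ is normal. The sharp bound in (ii) is then $1/3$. In particular, with Gaussian errors the least squares lasso can have nearly three times the error of a local minimizer under the nonconvex divergence with $k=\epsilon+(\theta-b_0)^2$, for small $\epsilon>0$.

### 4·3. *A convex loss for logistic regression*

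For balanced binary responses and strong signals, nearly all of the gain is available without giving up convexity.

**PROPOSITION 2** (An explicit convex loss). *For binary $Y$ and the logit link, let*
$$-q''(\mu)=\frac{2+\{{\rm logit}(\mu)\}^2}{\mu(1-\mu)} .$$
*Then $q$ is regular and $q_2>0$. If $b_0=0$ and $\kappa_n\to0$ in Proposition* 1, *then, with $m_j=E_\nu(\theta^j)$,*
$${\rm RE}_n(k)\to\frac{m_2^2(4+4m_2+m_4)}{(2m_2+m_4)^2}<1\qquad\text{for every }\gamma>0 .$$

As $\gamma\to\infty$, the law $\nu$ tends to the logistic distribution, with $m_2=\pi^2/3$ and $m_4=7\pi^4/15$. The relative error then tends to 0·250, while the lower bound in Theorem 3 tends to $5/21\approx{}$0·238.

*Remark* 1. The gain comes from reducing shrinkage along $\beta_0$. Penalties with the oracle property remove this bias, which is why the Bartlett identity is optimal for them. Condition A keeps the nonzero coefficients above the detection level, so our results do not conflict with minimax bounds over all sparse vectors.

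## 5. EXCESS RISK OF THE PENALIZED BREGMAN DIVERGENCE CLASSIFIER

Let $Y$ be binary with the logit link, and classify by the sign of $\hat b+X^{\rm T}\hat\beta$. Let ${\rm ER}^*(q)$ be the infimum, over all $\lambda>0$ and all stationary points, of the misclassification risk minus the Bayes risk. Let $f_0$ be the density of $\theta$ at zero, and put
$$B_k^{\rm c}=\mu_k^2/\sigma_k^4 .$$
This is $B_k$ with $\nu_0$ replaced by a point mass at the decision boundary.

**THEOREM 4** (Excess misclassification risk). *Assume Condition* A. *For every regular $q$ and every $x>0$ with $x\ge B_k^{\rm c}$,*
$${\rm ER}^*(q)\le\frac{f_0}{4nE(\mathcal I)}\,A_k\Phi_n(x)\{1+o_P(1)\}.$$
*If $b_0\ne0$, then $B_1^{\rm c}>0$, and equality holds for the deviance with $x=B_1^{\rm c}$.*

Unlike $B_k$, the constant $B_k^{\rm c}$ can vanish. For $0<a<1$, the function $q(\mu)=\mu^{1-a}(1-\mu)^a$ generates the convex loss
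$$(1-a)\,y\,e^{-a\theta}+a\,(1-y)\,e^{(1-a)\theta}. \tag{4}$$
This uneven exponential loss has been used for unequal costs and extreme class imbalance (Scott, 2012; Glasserman & Li, 2021). We use it to keep shrinkage from displacing the decision boundary.

**THEOREM 5** (Improvement in order). *Assume the conditions of Proposition* 1, *$b_0\ne0$, and $E(\theta\mid Y=0)<0<E(\theta\mid Y=1)$. Then $E\{G(\theta)e^{-a\theta}\}$ is minimized at some $a\in(0,1)$, and for this $a$ the loss* (4) *satisfies*
$$\frac{{\rm ER}^*(q)}{{\rm ER}^*(q_{\rm B})}\le\frac{A_k\kappa_n}{\kappa_n+B_1^{\rm c}}+o_P(1).$$
*In particular, the ratio tends to zero in probability when the nonzero coefficients have equal magnitude.*

The condition on the conditional means says that the Bayes rule classifies both class centroids correctly. The exponent $a$ depends on $(b_0,\gamma)$, so in practice it is a second tuning constant. Zhang et al. (2010) showed that penalized classifiers are consistent for a wide range of losses. Theorem 5 shows that the loss can nevertheless change the order of the excess risk.

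## 6. NUMERICAL ILLUSTRATION

The binary design of Zhang et al. (2010, § 6·3) has $\rho=0{\cdot}2$, $b_0=3$, nonzero coefficients $(1{\cdot}5,\,2,\,-2,\,-2{\cdot}5)$ and quadratic $Q_0$. The signs sum to zero, so Proposition 1 applies, with $\gamma^2=13{\cdot}4$ and $\kappa_n=0{\cdot}0035$. Table 1 gives the constants, obtained by numerical quadrature.

Table 1. *Asymptotic constants for the binary design of Zhang et al.* (2010)

| Loss | $\mu_k$ | $\sigma_k^2$ | $A_k$ | $B_k$ | Limit of ${\rm RE}_n$ |
|---|---|---|---|---|---|
| Deviance | 0·55 | 2·53 | 1 | 0·195 | 1 |
| Exponential | 1·07 | 5·02 | 1·59 | 0·073 | 0·61 |

The exponential loss has the larger variance but the smaller error under the $L_1$-penalty. In the published simulation, the ratios of its entries to those of the deviance are 1·10, 1·29 and 1·24 for the oracle estimator, and 0·89, 0·99 and 0·88 for the $L_1$-penalty. Only the directions should be compared with Table 1: those entries are normalized by an unpenalized fit at $n=200$, whereas our approximation requires $\log p$ to be large.

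## APPENDIX

Throughout, $c$ and $C$ are generic positive constants.

*Condition* A consists of the following.

A1. We have $\max_j\Sigma_{jj}\le C$, $\lambda_{\min}(\Sigma)\ge c$ and $z^{\rm T}\Sigma z\le Cs$.

A2. We have $1\le s\le n^{1-c}$, $p\ge sn^c$, $\log p=n^{o(1)}$ and $\min_{j\in S}|\beta_{0j}|\ge n^{c-1/2}$.

A3. The law of $Y$ given $X$ depends only on $\theta$, and not on $n$. All moments of $Y$ are finite, and $V>0$.

A4. The function $G$ is twice continuously differentiable, with $G'>0$ and $|G|+|G'|+|G''|\le Ce^{C|\theta|}$.

A5. The quasilikelihood $q_{\rm B}$ is regular.

Put
$$L=\log p,\qquad r=(sL/n)^{1/2},\qquad \eta=(s/n)^{1/4},\qquad \omega=\eta n^{1/2}=s^{1/2}/\eta .$$
Write $U\prec b$, or $U=O_\prec(b)$, if $|U|/b=O_P(n^\epsilon)$ for every $\epsilon>0$. When $U$ and $b$ depend on a vector or on $\lambda$, this refers to the supremum of the ratio. By Condition A2, $L\prec1$, $\log(p/s)\asymp L$, $r\prec\eta^2$ and $n^{-1/2}=o(r)$. Any quantity that is $O_\prec(\eta^{1/2})$ is $o_P(1)$.

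Every $v$ can be written as $\alpha\beta_0+u$ with $u\in\mathcal U$, and then $\|v\|_\Sigma^2=\alpha^2\gamma^2+\|u\|_\Sigma^2$. Condition A1 gives $\|\beta_0\|_1\le Cs^{1/2}$ and
$$\|v\|_1-Cs^{1/2}\|v\|_\Sigma\le N(v)\le\|v\|_1 . \tag{A1}$$
Since $N(v)=\alpha\|\beta_0\|_1+N(u)$,
$$\begin{aligned}\zeta^{\rm T}v-tN(v)&=\alpha(\zeta^{\rm T}\beta_0-t\|\beta_0\|_1)+\zeta^{\rm T}u-tN(u)\\&\le\|v\|_\Sigma\{d(t)+(t\|\beta_0\|_1+|\zeta^{\rm T}\beta_0|)/\gamma\}.\end{aligned} \tag{A2}$$
In the first two lemmas we write $\zeta=\lambda_{\min}(\Sigma)^{1/2}g+\zeta'$, where $g\sim N(0,{\rm I}_p)$ and $\zeta'$ is an independent centred Gaussian vector.

**LEMMA A1.** *Fix $x>0$, let $t_n$ attain the minimum in* (3), *and put $\tau_n=\{2\lambda_{\min}(\Sigma)\log(p/s)\}^{1/2}$. Then $\{1-o(1)\}\tau_n\le t_n\le CL^{1/2}$ and $\Phi_n(x)\asymp sL$.*

*Proof.* By (A1), $d(t)\le C\{\sum_j(|\zeta_j|-t)_+^2\}^{1/2}+Cts^{1/2}$. Taking $t^2=2L\max_j\Sigma_{jj}$ gives $\Phi_n(x)\le CsL$. Taking $v=-z$ in (A2), and then expectations, gives
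$$c\,t_ns^{1/2}\le D(t_n)^{1/2}+t_n\|\beta_0\|_1/\gamma+1\le C\Phi_n(x)^{1/2}+1 .$$
It therefore remains only to bound $t_n$ from below. We adapt the noise barrier argument of Bellec (2018).

Suppose that $t_n\le(1-\epsilon)\tau_n$ along a subsequence. Let $K=\lceil sL\rceil$. Put $v_j=K^{-1/2}{\rm sign}(g_j)$ at the $K$ largest $|g_j|$, and $v_j=0$ elsewhere. Since $\log(p/K)\sim\log(p/s)$, these $|g_j|$ all exceed $\{2\log(p/s)\}^{1/2}\{1-o_P(1)\}$. The signs are independent and symmetric given the absolute values, so $E\|v\|_\Sigma^2\le C$ and $\zeta'^{\rm T}v=O_P(1)$. Hence $\zeta^{\rm T}v-t_nN(v)\ge\epsilon\tau_nK^{1/2}/2$ with probability tending to 1. By (A2), $d(t_n)^2/(sL)\to\infty$ in probability, contradicting $D(t_n)\le CsL$. □

The next lemma allows us to treat tuning constants for which the usual cone condition is unavailable.

**LEMMA A2.** *Let $R\ge1$ be deterministic and $K=\lceil R^2L^4\rceil$. With probability tending to* 1, *for every $e$ with $e^{\rm T}\Sigma^{-1}e\le R^2$, the vector $f=\zeta-e$ has at most $K$ coordinates with $|f_j|\ge\|f\|_\infty-1/L$.*

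*Proof.* We may assume $K<p$. The dual Sudakov inequality (Ledoux & Talagrand, 1991, § 3·3) states that, for any norm $|\cdot|_*$, the Euclidean unit ball is covered by $\exp\{C(E|g|_*/\delta)^2\}$ balls of radius $\delta$ in that norm. Hence the permitted $e$ are covered by $\exp(CR^2L^3)$ sup-norm balls of radius $1/L$. If the assertion fails, then at one of the centres the $K+1$ largest $|f_j|$ lie within $3/L$ of each other.

Fix a centre and condition on $\zeta'$. The variables $|f_j|=|a_j+\lambda_{\min}(\Sigma)^{1/2}g_j|$ are independent, with $a_j$ fixed. By the Mills ratio bound, the hazard rate of $|f_j|$ at $y$ is at most $C\{1+(y-|a_j|)_+\}$.

Condition further on the index set $J$ of the $K$ largest values and on all the remaining values, whose maximum we call $y$. The $|f_j|$ $(j\in J)$ are then independent, each conditioned to exceed $y$. If $y\le\min_{j\in J}|a_j|+CL^{1/2}$, each lies in $(y,y+3/L]$ with probability at most $CL^{-1/2}\le1/2$. This inequality for $y$ holds at every centre when $\|g\|_\infty\le2L^{1/2}$. The failure probability is therefore at most
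$${\rm pr}(\|g\|_\infty>2L^{1/2})+2^{-K}\exp(CR^2L^3)\to0 .\qquad\square$$

We now construct $\zeta$ from the sample. We split the predictors along $\beta_0$, as is usual for Gaussian single-index models (Plan & Vershynin, 2016). Put $\psi_i=-q_1(Y_i;\theta_i)$ and $q_{2i}=q_2(Y_i;\theta_i)$. Multiplying $q$ by a constant only rescales $\lambda$, so we assume $E(\psi_i^2)=1$. Since $wG'=k\mathcal I$ and $w^2V=k^2\mathcal I$, the constant $H_0=E(wG')$ satisfies
$$H_0^{-2}=A_k/E(\mathcal I). \tag{A3}$$

With auxiliary independent standard normal variables $g_i'$, set
$$Z_i=X_i+\Sigma\beta_0(\gamma g_i'-X_i^{\rm T}\beta_0)/\gamma^2 .$$
The $Z_i$ are independent $N(0,\Sigma)$ vectors, independent of all the $(\theta_i,Y_i)$, and $Z_i^{\rm T}u=X_i^{\rm T}u$ for $u\in\mathcal U$. Let $\hat\sigma^2=n^{-1}\sum_i\psi_i^2=1+O_P(n^{-1/2})$ and
$$\zeta=(n^{1/2}\hat\sigma)^{-1}\sum_i\psi_iZ_i,$$
with $\zeta=Z_1$ if $\hat\sigma=0$. Then $\zeta\sim N(0,\Sigma)$.

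Write $\tilde X=(1,X^{\rm T})^{\rm T}$, $\tilde v=(v_0,v^{\rm T})^{\rm T}$ and $\|\tilde v\|^2=v_0^2+\|v\|_\Sigma^2$. Define
$$\xi(\tilde v)=\frac1n\sum_i\psi_i\tilde X_i^{\rm T}\tilde v,\qquad H(\tilde h,\tilde v)=E\{wG'(\tilde X^{\rm T}\tilde h)(\tilde X^{\rm T}\tilde v)\},\qquad \mathcal K=\{\tilde v:\|\tilde v\|\le1,\ \|v\|_1\le\omega\}.$$
Let $d_\circ(t)$ be defined as $d(t)$ with the extra constraint $\|u\|_1\le\omega$. Let $v_t$ be a maximizer, chosen as a measurable function of $\zeta$. By homogeneity,
$$\zeta^{\rm T}u-tN(u)\le d_\circ(t)(\|u\|_\Sigma+\|u\|_1/\omega)\qquad(u\in\mathcal U). \tag{A4}$$
Let $\mathcal V$ consist of $(1,0)$, $(0,\beta_0/\gamma)$, $(0,z/\|z\|_\Sigma)$ and the vectors $\tilde v_t=(0,v_t)$ for $t=0,1/n,2/n,\ldots,n$. For large $n$, $\mathcal V\subset\mathcal K$.

**LEMMA A3.** *The following bounds hold uniformly in the vectors concerned.*

(a) *For all $\tilde v$, $\ \xi(\tilde v)=n^{-1/2}\zeta^{\rm T}v+O_P(n^{-1/2})\|\tilde v\|+O_\prec(n^{-1})\|v\|_1$.*

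(b) *For deterministic $1\le K\le n$ and all $\tilde v$, $\ \max_{|J|\le K}\sum_{i\in J}(\tilde X_i^{\rm T}\tilde v)^2\prec K\|\tilde v\|^2+\|v\|_1^2$.*

(c) *For $\tilde h,\tilde v\in\mathcal K$, $\ n^{-1}\sum_iq_{2i}(\tilde X_i^{\rm T}\tilde h)(\tilde X_i^{\rm T}\tilde v)-H(\tilde h,\tilde v)\prec\eta$.*

(d) *For $\tilde v\in\mathcal V$, $\ \max_i|\tilde X_i^{\rm T}\tilde v|\prec1$.*

*Proof.* For (a), write $v=\alpha\beta_0+u$. The part $u$ contributes exactly $\hat\sigma n^{-1/2}\zeta^{\rm T}(v-\alpha\beta_0)$, and the rest involves two centred sample means. Now use $\hat\sigma-1=O_P(n^{-1/2})$, $\zeta^{\rm T}\beta_0=O_P(1)$ and $\|\zeta\|_\infty\prec1$.

For (b), we use Chevet's inequality (Vershynin, 2018, § 8·7). For a standard Gaussian matrix $\Xi$ and sets $T_1,T_2$ with Euclidean radii $R_1,R_2$ and Gaussian widths $W_1,W_2$, it states that
$$E\sup_{a\in T_1,\,b\in T_2}a^{\rm T}\Xi b\le C(R_1W_2+R_2W_1).$$
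Let $T_1$ be the $K$-sparse unit vectors in $\mathbb R^n$, so that $W_1\le C\{K\log(2n)\}^{1/2}$. Let $T_2=\{\Sigma^{1/2}v:K^{1/2}\|v\|_\Sigma+\|v\|_1\le1\}$, so that $R_2\le K^{-1/2}$ and $W_2\le CL^{1/2}$. This proves (b) when $v_0=0$, and the intercept contributes $O(Kv_0^2)$.

For (c), by polarization take $\tilde h=\tilde v$. Write $\tilde X_i^{\rm T}\tilde v=l(\theta_i)+Z_i^{\rm T}u$, where $l$ is affine with bounded coefficients and $\|u\|_1\le2\omega$. As $E(q_{2i}\mid X_i)=(wG')(\theta_i)$, the term in $l^2$ deviates from its mean by $O_P(n^{-1/2})$. Condition on the $(\theta_i,Y_i)$ and note that $\max_i|q_{2i}|\prec1$. The Gaussian maximal inequality bounds the cross term by $O_\prec(n^{-1/2})\|u\|_1\prec\eta$.

For the remaining term we use the following bound (Dirksen, 2015; Vershynin, 2018, § 9·1). If $T\subset\{u:\|u\|_\Sigma\le1\}$, $W=E\sup_T|Z_1^{\rm T}u|$ and $J\subset\{1,\ldots,n\}$ is fixed, then
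$$E\sup_{u\in T}\Big|\sum_{i\in J}\{(Z_i^{\rm T}u)^2-\|u\|_\Sigma^2\}\Big|\le C(n^{1/2}W+W^2).$$
Here $W\le C\omega L^{1/2}$, so the right-hand side is $O_\prec(n\eta)$. Apply this to $J=\{i:\pm q_{2i}>y\}$ and integrate over $0<y<\max_i|q_{2i}|$. Since $n^{-1}\sum_iq_{2i}=H_0+O_P(n^{-1/2})$, (c) follows.

For (d), only the $v_t$ need attention. Given the $(\theta_i,Y_i)$, the vector $Z_i'=Z_i-\psi_i\zeta/(n^{1/2}\hat\sigma)$ is centred Gaussian, has covariance at most $\Sigma$, and is independent of $\zeta$. A union bound over $O(n^3)$ pairs $(i,t)$ gives $Z_i'^{\rm T}v_t\prec1$. Also $\psi_i\zeta^{\rm T}v_t/(n^{1/2}\hat\sigma)\prec\omega n^{-1/2}\le1$. □

For a candidate $(\hat b,\hat\beta)$, put $\tilde h=(\hat b-b_0,\hat\beta-\beta_0)$ and $h=\alpha\beta_0+u$. Then $\tilde X^{\rm T}\tilde h=l(\theta)+X^{\rm T}u$, where $l(\theta)=h_0+\alpha(\theta-b_0)$. Since $X^{\rm T}u$ is independent of $\theta$,
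$$H(\tilde h,\tilde h)=E(wG'l^2)+H_0\|u\|_\Sigma^2\asymp\|\tilde h\|^2 .$$
Set
$$\Delta_i=\tilde X_i^{\rm T}\tilde h,\qquad \delta_i=q_1(Y_i;\theta_i+\Delta_i)-q_1(Y_i;\theta_i),\qquad \Gamma(\tilde v)=\frac1n\sum_i\delta_i\tilde X_i^{\rm T}\tilde v .$$
By regularity there is a random $\Lambda\prec1$, with $\Lambda\ge\max_i|q_{2i}|$, such that
$$\delta_i\Delta_i\ge-\Lambda\Delta_i^2\ \text{ always},\qquad |\delta_i-q_{2i}\Delta_i|\le\Lambda\Delta_i^2\ \text{ if }|\Delta_i|\le1 . \tag{A5}$$
If $|\Delta_i|>1$, then $|\delta_i|\le|\delta_i\Delta_i|\le\delta_i\Delta_i+2\Lambda\Delta_i^2$. Hence in all cases
$$|\delta_i-q_{2i}\Delta_i|\le\delta_i\Delta_i+3\Lambda\Delta_i^2 . \tag{A6}$$

**LEMMA A4.** *Let $M\prec1$, possibly random. Uniformly over all $\lambda=n^{-1/2}t>0$ and all stationary points with $\|\tilde h\|\le Mr$:*

(i) *$\lambda s^{1/2}\le C\|\tilde h\|+o_P(r)$;*

(ii) *$l(\theta)=-\lambda\|\beta_0\|_1(\theta-\mu_k)/(H_0\sigma_k^2)$, up to $o_P(r)$ in each coefficient;*

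(iii) *$H_0\|u\|_\Sigma\ge n^{-1/2}d_\circ(t)-o_P(r)$.*

*Proof.* Stationarity means that, for a subgradient $\hat z$ of $\|\cdot\|_1$ at $\hat\beta$,
$$\xi(\tilde v)-\Gamma(\tilde v)=\lambda\hat z^{\rm T}v\qquad\text{for all }\tilde v. \tag{A7}$$
We have $\hat z^{\rm T}h\ge\|\hat\beta\|_1-\|\beta_0\|_1\ge N(h)$. If $j\in S$ and $\hat z_j\ne z_j$, then $|h_j|\ge n^{c-1/2}$. Therefore $\|\hat z_S-z_S\|_2\prec n^{-c}s^{1/2}$, and
$$\hat z^{\rm T}v\le N(v)+O_\prec(n^{-c}s^{1/2})\|v\|_\Sigma, \tag{A8}$$
with equality when $v$ is supported on $S$.

*Part* 1: *preliminary bounds.* The signed active columns of the design matrix lie on a common affine hyperplane of $\mathbb R^n$. Since the design has a density, there are almost surely at most $n$ of them; see Tibshirani (2013). Thus $\|h\|_1\prec n^{1/2}r$, and Lemma A3(b) gives $n^{-1}\sum_i\Delta_i^2\prec r^2$.

Take $\tilde v=\tilde h$ in (A7). By (A1), (A5) and Lemma A3(a),
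$$-O_\prec(r^2)\le\Gamma(\tilde h)\le n^{-1/2}(\zeta^{\rm T}h-t\|h\|_1)+O_\prec(r^2+\lambda s^{1/2}r). \tag{A9}$$
In particular, $\Gamma(\tilde h)\prec r+\lambda s^{1/2}r$. For $\tilde v\in\mathcal V$, (A6) and Lemma A3(d) give
$$\Gamma(\tilde v)=\frac1n\sum_iq_{2i}\Delta_i\tilde X_i^{\rm T}\tilde v+O_\prec\{|\Gamma(\tilde h)|+r^2\}, \tag{A10}$$
so that $\Gamma(\tilde v)\prec r+\lambda s^{1/2}r$.

Taking $v=z/\|z\|_\Sigma$ in (A7) and (A8) yields $\lambda s^{1/2}\prec r+\lambda s^{1/2}r$. Since $r\prec\eta^2$, it follows that $\lambda s^{1/2}\prec r$, that is, $t\prec1$.

Let $t'$ be the grid point nearest to $t$. Then $\zeta^{\rm T}v_{t'}-tN(v_{t'})\ge d_\circ(t)-2\omega/n$, and (A7) and (A8) give
$$n^{-1/2}d_\circ(t)\le\Gamma(\tilde v_{t'})+o_P(r). \tag{A11}$$
Hence $d_\circ(t)\prec s^{1/2}$.

*Part* 2: *control of $\|h\|_1$.* Put $R=(s/\eta)^{1/2}=\eta^{1/2}\omega$. By the equality in (A2), (A4) and Part 1, with probability tending to 1,
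$$\zeta^{\rm T}v\le R\|v\|_\Sigma+(t+\eta^{1/2})\|v\|_1\qquad\text{for all }v\in\mathbb R^p .$$
The right-hand side is the support function of the sum of an ellipsoid and a cube. Therefore $\zeta=e+f$, where $e^{\rm T}\Sigma^{-1}e\le R^2$ and $\|f\|_\infty\le t+\eta^{1/2}$.

For large $n$, $\eta^{1/2}\le1/(2L)$. Lemma A2 then shows that $J=\{j:|f_j|>t-1/(2L)\}$ has $|J|\prec R^2$. Thus $\|h_J\|_1\prec Rr$, and
$$\zeta^{\rm T}h-t\|h\|_1\le R\|h\|_\Sigma+\|h_J\|_1-\frac{\|h_{J^c}\|_1}{2L}\le O_\prec(Rr)-\frac{\|h\|_1}{2L}.$$
Substitution in (A9) gives $\|h\|_1\prec Rr\le\omega r$ and $\Gamma(\tilde h)\prec n^{-1/2}Rr\le\eta r$. By (A10) and Lemma A3(c),
$$\Gamma(\tilde v)=H(\tilde h,\tilde v)+o_P(r)\qquad(\tilde v\in\mathcal V).$$

*Part* 3: *conclusion.* Insert the last display in (A7). The vector $z/\|z\|_\Sigma$ gives (i). The intercept direction and $\beta_0/\gamma$ give
$$E(wG'l)=o_P(r),\qquad E\{wG'l\,(\theta-b_0)\}=-\lambda\|\beta_0\|_1+o_P(r).$$
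The law of $\theta$ tilted by $wG'$ has mean $\mu_k$ and variance $\sigma_k^2$, so these equations give (ii). Finally, $H(\tilde h,\tilde v_{t'})=H_0u^{\rm T}\Sigma v_{t'}\le H_0\|u\|_\Sigma$, and (A11) gives (iii). □

*Proof of Theorem* 1. The order of $\Phi_n$ is given by Lemma A1. With $\Delta=\tilde X^{\rm T}\tilde h$,
$${\rm ME}=E\int_0^\Delta w_0(\theta+y)\{G(\theta+y)-G(\theta)\}\,dy .$$
This is a fixed function of $(h_0,\alpha,\|u\|_\Sigma)$. If it tends to zero, then $\Delta\to0$ in probability, and so $\|\tilde h\|\to0$ because $\Delta$ is normal. For small $\|\tilde h\|$, Taylor expansion gives
$${\rm ME}=\tfrac12E(w_0G')\,\mathcal E\,\{1+O(\|\tilde h\|)\},\qquad \mathcal E=E_{\nu_0}(l^2)+\|u\|_\Sigma^2\asymp\|\tilde h\|^2 .$$
Thus only stationary points with $\|\tilde h\|\le Cr$ matter. By (A3), it suffices to show that the infimum of $nH_0^2\mathcal E$ over them is $\Phi_n(B_k)+o_P(sL)$.

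The variable $d(t)$ is a 1-Lipschitz function of $\Sigma^{-1/2}\zeta$. The Gaussian Poincaré inequality gives ${\rm var}\{d(t)\}\le1$, and hence
$$E[\{d(t)-D(t)^{1/2}\}^2]\le2 . \tag{A12}$$

*Part* 1: *lower bound.* By Lemma A4(i) and (iii), with probability tending to 1 all these points have $t\le CL^{1/2}$ and $d_\circ(t)\le\omega$. Let $t^+=\lceil t\rceil+1$. For $v\in\mathcal U$ with $\|v\|_\Sigma\le1$, (A1) and (A4) give
$$\zeta^{\rm T}v-t^+N(v)\le d_\circ(t)(1+\|v\|_1/\omega)-\|v\|_1+Cs^{1/2}\le d_\circ(t)+Cs^{1/2}.$$
So $d(t^+)\le d_\circ(t)+Cs^{1/2}$. There are $O(L^{1/2})$ possible values of $t^+$, so (A12) gives $d(t^+)=D(t^+)^{1/2}+O_P(L^{1/4})$ uniformly. Also $(t^+-t)\|\beta_0\|_1\le Cs^{1/2}$. Lemma A4(ii) and (iii) now yield
$$nH_0^2\mathcal E\ge D(t^+)+B_k\|\beta_0\|_1^2(t^+)^2-o_P(sL)\ge\Phi_n(B_k)-o_P(sL).$$

*Part* 2: *upper bound.* Fix $x>0$ with $x\ge B_k$. Let $t_n$ attain the minimum in (3), and take $\lambda=n^{-1/2}(t_n+1)$. For a large constant $M$, minimize (1) over $\tilde h\in Mr\mathcal K$. Comparing a minimizer $\tilde h$ with $(1-\epsilon)\tilde h$ as $\epsilon\downarrow0$, and using convexity of the penalty, gives
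$$\Gamma(\tilde h)\le\xi(\tilde h)-\lambda N(h).$$

By Lemma A3(b), $\sum_i\Delta_i^2\prec nr^2$. Thus $J=\{i:|\Delta_i|>\eta\}$ has $O_\prec(n\eta^2)$ elements, and at most $\lceil n\eta\rceil$ with probability tending to 1. A second use of Lemma A3(b) gives $n^{-1}\sum_{i\in J}\Delta_i^2\prec\eta r^2$. By (A5), $\delta_i\Delta_i-q_{2i}\Delta_i^2$ is at least $-2\Lambda\Delta_i^2$ on $J$, and at least $-\Lambda\eta\Delta_i^2$ off $J$. With Lemma A3(c), this shows that
$$\Gamma(\tilde h)\ge H(\tilde h,\tilde h)-o_P(r^2).$$
Combine these two inequalities with Lemma A3(a), (A1), (A2) and (A12). The result is
$$H(\tilde h,\tilde h)+n^{-1/2}\|u\|_1\le-\lambda\alpha\|\beta_0\|_1+n^{-1/2}D(t_n)^{1/2}\|u\|_\Sigma+o_P(r^2). \tag{A13}$$

The right-hand side is at most $Cr\|\tilde h\|+o_P(r^2)$, with $C$ independent of $M$. For large $M$ it follows that $\|\tilde h\|<Mr$ with probability tending to 1, and that $\|h\|_1=O_P(n^{1/2}r^2)=o_P(\omega r)$. Hence $\tilde h$ is interior to $Mr\mathcal K$, and is a local minimizer of (1).

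Lemma A4(ii) now gives $E(wG'l^2)=-\lambda\alpha\|\beta_0\|_1+o_P(r^2)$. Subtracting this from (A13) yields $H_0\|u\|_\Sigma\le n^{-1/2}D(t_n)^{1/2}+o_P(r)$. Using Lemma A4(ii) again,
$$nH_0^2\mathcal E\le D(t_n)+B_k\|\beta_0\|_1^2t_n^2+o_P(sL)\le\Phi_n(x)+o_P(sL).$$
Taking $x=B_k$ completes the proof. □

*Proof of Proposition* 1. Here $\Sigma^{-1}z=z/(1-\rho)$. Let $\chi$ be the maximum of $-z^{\rm T}v$ over $v\in\mathcal U$ with $\|v\|_\Sigma\le1$. Then
$$\chi^2=z^{\rm T}\Sigma^{-1}z-\|\beta_0\|_1^2/\gamma^2=\kappa_n\|\beta_0\|_1^2 .$$
The maximum is attained at a multiple of $\|\beta_0\|_1\beta_0/\gamma^2-\Sigma^{-1}z$, which is supported on $S$. Hence $D(t)^{1/2}\ge E\{d(t)\}\ge t\chi$. Lemma A1, with $\lambda_{\min}(\Sigma)=1-\rho$, gives the lower bound.

For the upper bound, write $\zeta=(1-\rho)^{1/2}g+\rho^{1/2}g_01_p$, with $g_0$ an independent standard normal variable. Let $f_j=0$ on $S$, and elsewhere let $f_j$ be $(1-\rho)^{1/2}g_j$ truncated to $[-\tau_n,\tau_n]$. Then
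$$\zeta^{\rm T}v-\tau_nN(v)\le(\zeta-f)^{\rm T}v-\tau_nz^{\rm T}v,\qquad E\{(\zeta-f)^{\rm T}\Sigma^{-1}(\zeta-f)\}\le C\{1+s+pe^{-\log(p/s)}\}.$$
Thus $D(\tau_n)^{1/2}\le\tau_n\chi+Cs^{1/2}$. Since $\Phi_n(x)\asymp sL$, the result follows. □

*Proof of Theorem* 2. By Lemma A1, $|\Phi_n(B_k)-\Phi_n(B_1)|\le C\|\beta_0\|_1^2L$, which proves (i).

For (ii), let $k=1+\epsilon\varphi$, where $\varphi\ge0$ is a nonzero smooth function supported on $[T,T+1]$. This $k$ is regular. For binary $Y$ and small $\epsilon$ it preserves $q_2>0$, because $q_2$ changes by $O(\epsilon)$ on a compact set.

We have $A_k=1+O(\epsilon^2)$. At $\epsilon=0$, $\partial\log B_k/\partial\epsilon=E_\nu(\varphi P)$, where
$$P(\theta)=\frac{2\{\mu_1-E_{\nu_0}(\theta)\}}{E_{\nu_0}\{(\theta-\mu_1)^2\}}(\theta-\mu_1)-2\left\{\frac{(\theta-\mu_1)^2}{\sigma_1^2}-1\right\}.$$
The coefficients of $P$ are continuous in $(b_0,\gamma)$, and the leading one is negative. Choose $T$ so that $P\le-1$ on $[T,T+1]$ throughout $\Theta$. By compactness, $B_k\le B_1-c\epsilon$ on $\Theta$ for all small $\epsilon$.

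Let $t_n$ attain $\Phi_n(B_1)$. By Lemma A1, for large $n$,
$$\Phi_n(B_k)\le\Phi_n(B_1)-c\epsilon\|\beta_0\|_1^2t_n^2\le(1-c'\epsilon)\Phi_n(B_1).$$
The constant $c'>0$ is uniform over the stated class, since the bounds $\tau_n^2\ge cL$ and $\Phi_n(B_1)\le CsL$ are. Finally, $\{1+O(\epsilon^2)\}(1-c'\epsilon)<1$ for small $\epsilon$. □

*Proof of Theorem* 3. On $\mathcal N$, $A_k=E_\nu(k^2)$ and $\mu_k=E_\nu(k\theta)$. The constraint $B_k\le x$ reads
$$F(k)=[E_{\nu_0}\{(\theta-\mu_k)^2\}/x]^{1/2}+\mu_k^2-E_\nu(k\theta^2)\le0 .$$
The functional $F$ is convex and continuously differentiable on $L^2(\nu)$. It takes negative values on $\mathcal N$, because $\nu$ has full support and $\sigma_k^2$ can be made large with $\mu_k=0$. The feasible set is therefore nonempty, closed and convex, and has a unique element $k_x$ of least norm.

By Slater's condition, $k_x$ minimizes $E_\nu(k^2)/2+c_2F(k)$ over $\mathcal N$ for some $c_2\ge0$. Hence $k_x$ is the projection onto $\mathcal N$ of $-c_2\nabla F(k_x)=c_1\theta+c_2\theta^2$. This projection is $(c_0+c_1\theta+c_2\theta^2)_+$, where $c_0$ normalizes the mean. If $c_2=0$, then $k_x\equiv1$, which is infeasible for $x<B_1$.

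Every regular $k$ is a multiple of an element of $\mathcal N$. Taking $x=\min(B_k,B_1)$ gives $A_k\Phi_n(B_k)\ge A_{k_x}\Phi_n(x)$. Conversely, a positive constant plus a nonnegative smooth function of compact support is regular, and such functions approximate $k_x$ in $L^2(\nu)$. Continuity of $A_k$, $B_k$ and the concave nondecreasing function $\Phi_n$ proves (i).

For (ii), the Cauchy–Schwarz inequality gives
$$\sigma_k^4\le[E_\nu\{k(\theta-\mu_1)^2\}]^2\le A_kE_\nu\{(\theta-\mu_1)^4\}.$$
Also $E_{\nu_0}\{(\theta-\mu_k)^2\}\ge B_1\sigma_1^4$. Thus $A_kB_k/B_1$ is at least the reciprocal kurtosis, with equality for $k\propto(\theta-\mu_1)^2$ when $\nu$ is symmetric. By (3), $\Phi_n(B_k)\ge\min(1,B_k/B_1)\Phi_n(B_1)$. This proves the bound, and Proposition 1 proves attainment. □

*Proof of Proposition* 2. Here $w=k=2+\theta^2$ and $q_2(1;\theta)=q_2(0;-\theta)=(1-G)(kG-k')$. We need $2\theta/(2+\theta^2)<G(\theta)$. This is clear for $\theta\le0$. For $\theta\ge1$, the left-hand side is at most $2^{-1/2}<G(1)$. For $0<\theta<1$,
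$$2\theta/(2+\theta^2)<(3+\theta)/6<G(\theta).$$
The first inequality is equivalent to $(1-\theta)(6-4\theta-\theta^2)>0$, and the second follows from concavity of $G$ on $[0,1]$. Regularity is now immediate.

When $b_0=0$, we have $\mu_k=\mu_1=0$ and
$$A_k=\frac{4+4m_2+m_4}{(2+m_2)^2},\qquad \sigma_k^2=\frac{2m_2+m_4}{2+m_2}.$$
Proposition 1 gives the stated limit, which is below 1 because $m_4>m_2^2$. □

*Proof of Theorem* 4. The fitted linear predictor is $\hat\theta=(1+\alpha)\theta+l(0)+X^{\rm T}u$. The excess risk is the expectation of $|2G(\theta)-1|$ over the event that the fitted and Bayes rules disagree. Since $2G(\theta)-1=\theta/2+O(\theta^3)$, conditioning on $X^{\rm T}u$ shows that for small $\|\tilde h\|$ it equals
$$\tfrac14f_0\{l(0)^2+\|u\|_\Sigma^2\}\{1+O(\|\tilde h\|)\}. \tag{A14}$$
Part 2 of the proof of Theorem 1 applies with $\nu_0$ the point mass at zero, and gives the upper bound.

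Now take the deviance, with $b_0\ne0$, and put $\Psi(y)=E\{G(y\theta)\}$. Since $G'$ is even, $\Psi'(y)=E\{\theta G'(y\theta)\}$ has the sign of $b_0$ for all $y>0$. In particular $\mu_1\ne0$, so $B_1^{\rm c}>0$.

It suffices to consider stationary points with excess risk at most $Cr^2$, and all bounds below are uniform over these. The point $\hat\theta\equiv0$ is not among them. Elsewhere the excess risk is a continuous function of the direction of $\{1+\alpha,\,l(0),\,\|u\|_\Sigma\}$, and vanishes only in the direction $(1,0,0)$. Hence $y=1+\alpha>0$, and (A14) applied to $\hat\theta/y$ gives
$$\hat\theta=y(\theta+\tilde X^{\rm T}\tilde h'),\qquad\|\tilde h'\|\le Cr .$$
The vector $h'=\hat\beta/y-\beta_0$ has at most $n+s$ nonzero entries. By Lemma A3(b), the values $\Delta_i'=\tilde X_i^{\rm T}\tilde h'$ satisfy $n^{-1}\sum_i\Delta_i'^2\prec r^2$.

Stationarity in the intercept gives
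$$\frac1n\sum_iG\{y(\theta_i+\Delta_i')\}=\frac1n\sum_iY_i=\Psi(1)+O_P(n^{-1/2}).$$
The empirical distribution function of the $\theta_i+\Delta_i'$ converges uniformly to the distribution function of $\theta$. As $G(y\,\cdot)$ is monotone with values in $[0,1]$, the left-hand side is $\Psi(y)+o_P(1)$, uniformly in $y>0$. Strict monotonicity of $\Psi$ forces $y\to1$.

For $y\le2$, Lipschitz continuity of $G$ improves the left-hand side to $\Psi(y)+O_\prec(r)$. Since $\Psi'(1)\ne0$, we obtain $\alpha\prec r$, and therefore $\|\tilde h\|\prec r$.

Lemma A4 now applies. By (A14), $|l(0)|+\|u\|_\Sigma\le Cr$. As $\mu_1\ne0$, Lemma A4(ii) gives first $\lambda\|\beta_0\|_1\le Cr$ and then $\|\tilde h\|\le Cr$, with probability tending to 1. Part 1 of the proof of Theorem 1 supplies the matching lower bound. □

*Proof of Theorem* 5. The loss (4) is regular, and $k\mathcal I\propto G^{1-a}(1-G)^a=Ge^{-a\theta}$. The function $\phi(a)=E\{G(\theta)e^{-a\theta}\}$ is strictly convex, and $\mu_k=-\phi'(a)/\phi(a)$. By assumption,
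$$\phi'(0)=-E(\theta Y)<0<-E\{\theta(1-Y)\}=\phi'(1).$$
So the minimizer lies in $(0,1)$, and there $B_k^{\rm c}=0$. Theorem 4 and Proposition 1 bound the ratio by $A_k(\kappa_n+x)/(\kappa_n+B_1^{\rm c})+o_P(1)$ for every $x>0$. Let $x\downarrow0$. □
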